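# On Meeting Hard Deadlines for Channel-Aware Age of Information: Static Allocation of Identical Channels Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Channel-Aware Age of Information (CA-AoI) of a sensor counts the transmission opportunities it has missed since its last update. Unlike the usual age, it can be kept bounded with certainty over an unreliable link. We determine exactly which bounds can be guaranteed.

We consider $n$ sensors sharing $m$ identical channels. Sensor $i$ has an i.i.d. ON-OFF link with ON probability strictly between 0 and 1, and its CA-AoI must stay below a finite deadline $k_i$. With channel state information (CSI), the deadlines can be met if and only if the sensors can be split into at most $m$ groups, each no larger than its smallest deadline. Otherwise every policy violates a deadline in a positive fraction of slots, even with randomization and any fixed lookahead. Feasibility is therefore decided by sorting, although the same problem for perfect links is PSPACE-complete on a single channel. Each sensor without CSI costs exactly one extra channel. With CSI, unreliability multiplies the required number of channels by $(1+o(1))\ln n/\ln\ln n$ in the worst case. For systems with CSI we also characterize feasibility under conflict graphs and, for a common deadline, under matroid constraints.

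## I. Introduction

A monitoring station that takes control decisions often needs a guarantee of freshness in every slot. The Age of Information (AoI) cannot provide one over a randomly failing link, because a long enough outage pushes it past any deadline.

Dedhia and Moharir [1] introduced a metric that does not charge the scheduler for outages. Their *Channel-Aware Age of Information* (CA-AoI) grows only when a sensor could have transmitted and was not scheduled. They designed policies for its weighted time average. Since every increase of CA-AoI is the scheduler's own decision, a further question makes sense: **which hard deadlines on CA-AoI can be guaranteed, and how many channels do they require?**

One might expect outages to help, since a sensor whose link is OFF neither ages nor competes. The following example shows otherwise. Sensors A, B and C share one channel. A may never miss two opportunities in a row, and B and C may never miss four. With perfect links, repeating ABAC works. Now let the links fail, and suppose that only A and B are ON for a while. B must eventually be served, and then A has missed one opportunity. If only A and C are ON in the next slot, then A must be served and C misses an opportunity. The pattern can now repeat, with the age of C frozen between repetitions. Some deadline is eventually violated, and this remains true for any finite deadlines of B and C.

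With several channels the scheduler has far more freedom. It can lend idle channels, move sensors between channels and change priorities with the ages. We show that none of this enlarges the set of feasible deadlines.

### A. Our Contributions

We assume ON probabilities strictly between 0 and 1 and a finite deadline for each sensor.

- For $m$ identical channels with CSI, we characterize the feasible deadlines exactly. It is optimal to assign each sensor permanently to one channel and to give each channel to its least recently served ON sensor (Theorem 1). In particular, one channel suffices if and only if every deadline is at least $n$.
- We find the minimum number of channels for systems with partial CSI and without CSI (Theorem 2).
- With CSI, we show that unreliable links can require $(1+o(1))\ln n/\ln\ln n$ times as many channels as perfect links, and no more (Theorem 3).
- With CSI, we characterize feasibility for conflict graphs with arbitrary deadlines, and for matroid constraints with a common deadline (Theorems 4 and 5).

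### B. Related Work

The work in [1] gives lower bounds, Whittle index policies and randomized policies for average CA-AoI on one channel. It does not consider deadlines, and we know of no earlier work on hard deadlines for this metric. Average AoI over ON-OFF links is studied in [2], [3].

With perfect links, our problem is pinwheel scheduling [4] for one channel and windows scheduling [5] for several. These also underlie scheduling with AoI deadlines [6], [7]. There the load $\rho=\sum_i1/k_i$ nearly determines the answer. One channel suffices if $\rho\le5/6$ [8], and $\rho+O(\ln\rho)$ channels suffice for large $\rho$ [5]. Exact feasibility is NP-hard [9], and a recent preprint shows that it is PSPACE-complete for one channel [10]. For unreliable links, earlier work on AoI deadlines tolerates a positive violation rate [11], [12], or treats a fluid age and assumes that a safe action always exists [13].

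Our converse uses a game that is a perpetual version of the online list coloring game of Schauz [14]. In that game each vertex has to be served only once. Lasoń and Lubawski [15] solved it for matroids. For $m$ channels their condition is $|\{i:k_i\le y\}|\le my$ for all $y\ge 1$, which is much weaker than the condition for perpetual service. The policy in Theorem 5 reuses their exchange step. Algorithm 2 is the classical rule of yielding priority after service, as in [16]. In graph theory, the groupings used below appear in the degree majorization theorem of Erdős [17] and in Murphy's bound on the independence number [18]. Our main contribution is the converse, which holds against all scheduling policies and implies Erdős's theorem.

## II. Setting

### A. Communication Model

Time is slotted, and the sensors are $[n]=\{1,\dots,n\}$. Every sensor can generate a fresh update in any slot. There are $m$ identical channels, so any set of at most $m$ sensors can be scheduled in a slot. The model of [1] has $m=1$.

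### B. Channel Model

Sensor $i$ has a link state $\Lambda_i(t)\in\{0,1\}$, common to all $m$ channels. A transmission succeeds exactly when the link is ON, that is, when $\Lambda_i(t)=1$. The states are independent across sensors and slots, and
$$\mathbb P(\Lambda_i(t)=1)=p_i,\qquad 0<p_i<1 .$$

### C. Channel State Information (CSI) Models

Following [1], let $n^+$ be the set of sensors whose current link state is known before scheduling, and let $n^-$ be the set of the others. The system is *with CSI* if $n^-$ is empty, *without CSI* if $n^+$ is empty, and has *partial CSI* otherwise.

A policy may use the $p_i$, a random seed independent of the links, and all past link states. It may also see the links of $n^+$ up to $L$ slots ahead, for any fixed finite $L\ge0$. Our converses hold for all such policies. The policies that attain them are deterministic and use neither the $p_i$ nor lookahead.

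### D. The Metric

Let $a_i(t)=1$ if sensor $i$ is scheduled in slot $t$, and $a_i(t)=0$ otherwise. The CA-AoI starts from $X_i(1)=0$ and evolves as
$$
X_i(t+1)=\begin{cases}0,&\Lambda_i(t)=1,\ a_i(t)=1,\\ X_i(t)+1,&\Lambda_i(t)=1,\ a_i(t)=0,\\ X_i(t),&\Lambda_i(t)=0.\end{cases}\tag{1}
$$

### E. Objective

Each sensor has a positive integer *deadline* $k_i$. It must be served at least once in any $k_i$ consecutive opportunities. Thus a *violation* occurs at time $t$ if $X_i(t)\ge k_i$ for some $i$. The violation rate of a policy $\pi$ is
$$V^\pi=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P_\pi\big(X_i(t)\ge k_i\text{ for some }i\big).$$
The deadlines are *feasible* if $V^\pi=0$ for some policy $\pi$.

## III. Main Results and Discussion

This section states the results. The proofs of the theorems are in the Appendix.

### A. Feasible Deadlines

**Definition 1 (Valid partition).** A partition of a set $S$ of sensors is *valid* if every group $G$ satisfies $|G|\le\min_{i\in G}k_i$. Let $g(S)$ be the smallest number of groups in a valid partition, with $g(\emptyset)=0$.

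Algorithm 1 constructs a valid partition in time $O(n\log n)$, and Algorithm 2 serves it.

> **Algorithm 1: Grouping**
> 1. Sort the sensors of $S$ by nondecreasing deadline.
> 2. Let $K$ be the deadline of the first remaining sensor. Remove the first $K$ remaining sensors, or all of them if fewer remain, and make them a group.
> 3. Repeat Step 2 until no sensor remains.

> **Algorithm 2: Least recently served first**
> 1. Give each group its own channel and keep its sensors in a list.
> 2. In each slot, schedule the first ON sensor of each list, if there is one, and move it to the back of that list.

#### 1) System with CSI

Our main result shows that no policy improves on these two algorithms.

**Theorem 1.** *For a system with CSI, $m$ identical channels and $0<p_i<1$ for all $i$, the following are equivalent.*

1. *The deadlines are feasible.*
2. *Some deterministic policy without lookahead has no violation on any sequence of link states.*
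3. *$m\ge g([n])$.*

*Algorithm 1 returns exactly $g([n])$ groups, and Algorithm 2 on these groups never violates a deadline.*

The feasible region does not depend on the $p_i$. It changes abruptly when all links become perfect, where it becomes the region of windows scheduling.

**Corollary 1.** *With CSI and one channel, the deadlines are feasible if and only if $k_i\ge n$ for every $i$.*

Hence weights give no worst-case priority on one channel. If a policy keeps the CA-AoI of every sensor bounded, then each sensor, however important, has CA-AoI at least $n-1$ in a positive fraction of slots.

Theorem 1 also solves the worst-case counterpart of the objective in [1]. Let the *peak* $P_i^\pi$ be the least $d\in\{0,1,\dots,\infty\}$ such that almost surely $X_i(t)\le d$ for all $t$.

**Corollary 2.** *With CSI, $m$ identical channels and weights $w_i>0$,*
$$\min_\pi\sum_iw_iP_i^\pi=\min_{\mathcal G}\sum_{G\in\mathcal G}(|G|-1)\sum_{i\in G}w_i ,$$
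*where $\mathcal G$ ranges over the partitions of $[n]$ into at most $m$ groups.*

Indeed, if the peaks are finite then the deadlines $P_i^\pi+1$ are feasible. Theorem 1 then gives a partition with $|G|-1\le P_i^\pi$ for all $i\in G$. Conversely, Algorithm 2 keeps the ages in a group $G$ at most $|G|-1$.

#### 2) Systems with partial CSI and without CSI

Our next result shows that a sensor without CSI costs a whole channel, however loose its deadline is.

**Theorem 2.** *For $m$ identical channels and $0<p_i<1$ for all $i$, the deadlines are feasible if and only if*
$$m\ge|n^-|+g(n^+).$$
*In that case they can be met on every sequence of link states. In particular, a system without CSI needs $n$ channels.*

Raising a deadline keeps a partition valid. So if CSI can be collected for only a given number of sensors, it is best collected for those with the *loosest* deadlines.

### B. The Price of Unreliable Links

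Write $g=g([n])$ and $\rho=\sum_i1/k_i$. Let $m_0$ be the number of channels needed to avoid all violations when every link is always ON. Let $m_\infty$ be the number needed to avoid all violations on every link sequence when the entire sequence is known in advance.

**Theorem 3.** *For all deadlines,*
$$\rho\le m_0\le m_\infty\le\lceil2\rho\rceil\qquad\text{and}\qquad g\le\rho+\ln n+1 .$$
*As $n\to\infty$, the maxima of $g/m_0$ and of $g/m_\infty$ over all deadlines for $n$ sensors are both*
$$(1+o(1))\frac{\ln n}{\ln\ln n}.$$
*This is attained by instances with $\rho\le1/2$.*

Thus no function of the load alone bounds the required number of channels. A fixed lookahead saves no channels, while knowledge of the whole future can save an unbounded factor.

### C. Other Interference Models

We now replace the limit of $m$ sensors per slot by other constraints. First, suppose that the scheduled sensors must form an independent set of a conflict graph.

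**Theorem 4.** *With CSI, $0<p_i<1$ for all $i$, and a conflict graph, the deadlines are feasible if and only if $k_i\ge\deg(i)+1$ for every $i$. In that case they can be met on every sequence of link states.*

Suppose a graph has no independent set of size $m+1$. By Theorem 4, the deadlines $\deg(i)+1$ can be met with $m$ channels. By Theorem 1, the vertices can then be partitioned into at most $m$ groups, with the group of $i$ having size at most $\deg(i)+1$. For the complement graph this is exactly Erdős's theorem [17], which in turn implies Turán's theorem.

Next, suppose that the scheduled sensors must form an independent set of a matroid. This covers nested capacity limits, and sensors that can each use only some of the channels.

**Theorem 5.** *With CSI, $0<p_i<1$ for all $i$, and a matroid constraint, a common deadline $k$ is feasible if and only if the sensors can be partitioned into at most $k$ independent sets. In that case it can be met on every sequence of link states.*

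This is also the condition for perfect links. Under matroid constraints, therefore, unreliability is costly only when the deadlines differ.

## IV. Numerical Examples

The table lists the minimum number of identical channels for four instances.

| Deadlines | Load $\rho$ | Perfect links | Unreliable, with CSI | Unreliable, without CSI |
|---|---|---|---|---|
| 2, 4, 4 | 1 | 1 | 2 | 3 |
| 2, 3, 3, 100, 100, 100 | ≈ 1.20 | 2 | 3 | 6 |
| one 3, three 9s, nine 27s | 1 | 1 | 3 | 13 |
| twelve 4s | 3 | 3 | 3 | 12 |

Static grouping can fail under slightly richer constraints. Take three pairs of sensors, and allow at most one sensor per pair and at most two in total. By Theorem 5 the common deadline 3 is feasible. However, if groups are to be served independently of each other, there can be at most two groups and no pair can be split. One group then has at least four sensors and cannot meet deadline 3.

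## V. Discussion: AoI vs CA-AoI

With perfect links, deadlines on AoI and on CA-AoI are the same requirement. With $p_i<1$, no AoI deadline is feasible, whereas CA-AoI deadlines have the region of Theorem 1. Outages still matter, however. They hold some sensors just below their deadlines while others are driven up to theirs, and these sensors can then all return in one slot.

Our converse concerns hard guarantees. The positive violation rate that it exhibits can be extremely small, and we do not determine the best rate for infeasible deadlines. The proof also needs long outages to be possible, so it does not cover systems in which some links are perfect or outages have a small maximum length. It does not need independence. It applies whenever every vector of link states has conditional probability at least some $\varepsilon>0$ given the past.

## VI. Conclusions

We characterized the hard CA-AoI deadlines that can be met over unreliable links and identical channels, under all three CSI models of [1]. A static allocation found by sorting is optimal. We also found the worst-case price of unreliability and treated two other interference models. Unequal deadlines under general matroid constraints remain open.

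## Appendix

### A. Proof of Theorem 1

We first analyze Algorithm 2, in a form that also covers conflict graphs.

**Lemma 1.** *Given a conflict graph, keep all sensors in one list. In each slot, scan the list from the front and schedule every ON sensor that has no neighbor already scheduled in that slot. Then move the scheduled sensors to the back. On every link sequence, $X_i(t)\le\deg(i)$ for all $i$ and $t$.*

*Proof.* We show that $X_i$ never exceeds the number of neighbors behind $i$ in the list. This holds initially and after $i$ is scheduled, since then $X_i=0$. Suppose $i$ is not scheduled in a slot. Every neighbor behind $i$ stays behind it. If $i$ is OFF, its age is unchanged. If $i$ is ON, its age grows by one, but some neighbor ahead of it was scheduled and has moved behind it. ∎

Algorithm 2 is this rule for the graph in which each group is a clique. It therefore keeps $X_i\le|G|-1$ for $i\in G$.

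For the converse we use a game on age vectors $x\in\mathbb Z_{\ge0}^n$. In each round:

1. an adversary announces which links of $n^+$ are ON;
2. the scheduler picks a permitted set of sensors;
3. the adversary decides which links of $n^-$ are ON, and $x$ is updated by (1).

**Definition 2 (Forcing).** The adversary *forces* a condition on $x$ if there is $H<\infty$ such that, from every initial vector and against every scheduler, it can make the condition hold at some time within $H$ rounds, possibly at the start. It does so *using $S$* if it turns ON only links of $S$. The ages outside $S$ are then unchanged.

**Lemma 2.** *Under any interference constraint, if the adversary forces a violation, then $V^\pi>0$ for every policy $\pi$.*

*Proof.* Let $H$ be the bound in Definition 2 and let $L$ be the lookahead of $\pi$. Set
$$M=(H+1)(L+1),\qquad\varepsilon=\prod_i\min(p_i,1-p_i)>0 .$$
Consider a block of slots $s,\dots,s+M-1$. Fix the seed of the policy and all link states before $s$. We construct link states for the block that cause a violation in it.

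Let $t_j=s+j(L+1)-1$ for $1\le j\le H$, and set all links OFF in every other slot of the block. Decisions before slot $s$ see no link state beyond slot $s+L-1=t_1-1$. Hence $X(s)$ is now determined, and $X(t_1)=X(s)$.

Play round $j$ of the game in slot $t_j$. The decision in that slot depends only on the seed, earlier link states, the states of $n^+$ in slot $t_j$, and the next $L$ slots, which are all OFF. It is therefore a legal reply in the game. Ages do not change between rounds. The adversary's strategy thus fixes the states in $t_1,\dots,t_H$ one after another, with all links OFF once it has won. A violation occurs at time $s$ or at some time $t_j+1$, and these times lie in the block.

Given the seed and the past, the actual link states in the block equal the constructed ones with probability at least $\varepsilon^M$. Summing over disjoint blocks gives $V^\pi\ge\varepsilon^M/M$. ∎

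The next definition allows deadlines equal to zero, for the sake of the induction.

**Definition 3 (Obstruction).** Let $m\ge0$, and let the sensors of $S$ have deadlines $k_i\ge0$. An *$m$-obstruction* for $(S,k)$ is a sequence of integers $0\le K_1\le\dots\le K_{m+1}$ such that
$$\big|\{i\in S:k_i\le K_j\}\big|\ \ge\ 1+\sum_{l<j}K_l\qquad\text{for }j=1,\dots,m+1.\tag{2}$$

**Lemma 3.** *If Algorithm 1 returns more than $m$ groups on $S$, then $(S,k)$ has an $m$-obstruction.*

*Proof.* For $j\le m+1$, let $K_j$ be the smallest deadline in the $j$th group. These numbers are nondecreasing. The first $j-1$ groups have exactly $K_1,\dots,K_{j-1}$ members. All these members, and the first member of group $j$, have deadlines at most $K_j$. ∎

The following lemma is the main step.

**Lemma 4.** *Let $S\subseteq n^+$, and suppose that at most $m$ sensors of $S$ are scheduled in each round. If $(S,k)$ has an $m$-obstruction, then the adversary, using $S$, forces the condition that $x_i\ge k_i$ for some $i\in S$.*

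*Proof.* Fix $m$. We use induction on $K_1+\dots+K_{m+1}$, for all $S$ and $k$ simultaneously. If $K_1=0$, then (2) gives a sensor with deadline 0, and the condition holds at the start. So assume $K_1\ge1$.

The adversary plays phases $r=m+1,m,\dots,1$. In phase $r$ it either wins or finds a new sensor $v_r$, which it *parks* by keeping its link OFF until the phases end. Each parked sensor $v_l$ will satisfy

- **(P1)** $x_{v_l}\ge k_{v_l}-1$;
- **(P2)** $k_{v_l}>K_j$ for every $j$ with $K_j<K_l$.

Consider phase $r$, and let $S'=S\setminus\{v_{r+1},\dots,v_{m+1}\}$. Let $\theta$ be the largest $K_j$ that is smaller than $K_r$, or $0$ if there is none. Then $0\le\theta<K_r$. Define a nondecreasing map on the nonnegative integers by
$$\varphi(y)=\begin{cases}y,&y\le\theta,\\ y-1,&y>\theta.\end{cases}$$
Put $k'_i=\varphi(k_i)$ and $K'_j=\varphi(K_j)$. Then $K'_l\le K_l$ for all $l$, and $K'_l=K_l-1$ for $l\ge r$.

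We claim that $K'$ is an $m$-obstruction for $(S',k')$. It is nonnegative and nondecreasing. Fix $j$, and let $b\ge j$ be the largest index with $K_b=K_j$. By (P2), a parked sensor $v_l$ with $l>b$ has deadline greater than $K_j$. So the parked sensors with deadline at most $K_j$ have indices $r<l\le b$, and there are at most $(b-r)^+=\max(b-r,0)$ of them. Therefore
$$
\begin{aligned}
\big|\{i\in S':k'_i\le K'_j\}\big|
&\overset{(a)}{\ge}\big|\{i\in S:k_i\le K_b\}\big|-(b-r)^+\\
&\overset{(b)}{\ge}1+\sum_{l<b}K_l-(b-r)^+\\
&\overset{(c)}{\ge}1+\sum_{l<b}K'_l\ \ge\ 1+\sum_{l<j}K'_l .
\end{aligned}
$$
Step (a) uses the monotonicity of $\varphi$ and the count of parked sensors. Step (b) is (2) at index $b$. Step (c) holds because $K'_l=K_l-1$ for the $(b-r)^+$ indices with $r\le l<b$. This proves the claim.

Since $K'_r<K_r$, the induction hypothesis applies. Starting from the current ages and using $S'$, the adversary reaches $x_i\ge k'_i$ for some $i\in S'$. The parked sensors keep their ages meanwhile. There are two cases.

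- If $k_i\le\theta$, then $k'_i=k_i$ and the adversary has won.
- If $k_i>\theta$, set $v_r=i$. Then (P1) holds because $k'_i=k_i-1$. Also (P2) holds, because every $K_j<K_r$ is at most $\theta$.

If all phases end without a win, then $m+1$ distinct sensors satisfy (P1). The adversary turns exactly these ON. At least one of them is not scheduled and reaches its deadline.

Only finitely many pairs $(S',k')$ can arise in the phases. Hence the total number of rounds has a bound that does not depend on the initial ages. ∎

We can now prove Theorem 1. By Lemma 1, Algorithm 2 on any valid partition has no violation, so statement 3 implies statement 2. Clearly statement 2 implies statement 1. If $m<g([n])$, then Algorithm 1 returns more than $m$ groups, since its output is valid. Lemmas 3, 4 and 2 then give $V^\pi>0$ for every policy. So statement 1 implies statement 3.

Finally, suppose Algorithm 1 returned more than $g([n])$ groups. The same three lemmas would make the deadlines infeasible for $m=g([n])$, contradicting what we have just proved. ∎

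### B. Proof of Theorem 2

Suppose $m\ge|n^-|+g(n^+)$. Schedule every sensor of $n^-$ in every slot, so that its age stays zero. Serve $n^+$ by Algorithm 2 on $g(n^+)$ channels. No violation occurs.

Now suppose $m<|n^-|+g(n^+)$. By Theorem 1 we may assume that $n^-$ is nonempty. In every round the adversary turns ON exactly those sensors of $n^-$ that were not scheduled, so their ages never decrease. Call a round *short* if some sensor of $n^-$ is not scheduled in it. Each short round increases $\sum_{i\in n^-}x_i$. Hence $D=\sum_{i\in n^-}k_i$ short rounds cause a violation.

If $m<|n^-|$, every round is short. Otherwise let $m'=m-|n^-|$, so that $0\le m'<g(n^+)$. In a round that is not short, at most $m'$ sensors of $n^+$ are scheduled. By Lemmas 3 and 4, the adversary has a strategy on $n^+$ that wins against $m'$ channels within some number $H$ of rounds. It plays this strategy and restarts it after every short round. Each attempt ends within $H$ rounds, with either a violation or a short round. A violation therefore occurs within $DH$ rounds.

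In both cases Lemma 2 completes the proof. ∎

### C. Proof of Theorem 3

*Bounds on $m_0$ and $m_\infty$.* With perfect links, sensor $i$ needs at least $\lfloor T/k_i\rfloor$ transmissions in $T$ slots. Letting $T\to\infty$ gives $\rho\le m_0$. The inequality $m_0\le m_\infty$ is immediate.

Now fix a link sequence known in advance. Put $b_i=\lceil k_i/2\rceil$ and $c=\lceil2\rho\rceil$, so that $\sum_i1/b_i\le c$. Cut the ON slots of sensor $i$ into consecutive batches of $b_i$, ignoring an incomplete last batch. Let each batch place weight $1/b_i$ on each of its slots. Each batch places total weight 1, and each slot receives at most $c$. Thus any $N$ batches together contain at least $N/c$ slots.

Hall's theorem for finite sets [19] states that a possibly infinite family of finite sets has distinct representatives if every $N$ of the sets together contain at least $N$ elements, for every finite $N$. Apply it with $c$ copies of each slot. Every batch is assigned one of its slots, and no slot is used more than $c$ times. Since $k_i\ge2b_i-1$, any $k_i$ consecutive ON slots of sensor $i$ contain a whole batch. Hence $m_\infty\le c$.

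*Upper bounds on $g$.* The case $g=1$ is trivial, so let $h=g-1\ge1$. Let $K_j$ be the smallest deadline in the $j$th group of Algorithm 1, and put $K_0=1$. In sorted order, group $j$ starts at position $\ell_j=K_0+\dots+K_{j-1}$. Put $\ell_0=0$. The $K_{j-1}$ sensors in positions $\ell_{j-1}+1,\dots,\ell_j$ have deadlines at most $K_j$. Also $K_h\le n$, because group $h$ has exactly $K_h$ members. By the AM-GM inequality,
$$\rho\ \ge\ \sum_{j=1}^h\frac{K_{j-1}}{K_j}\ \ge\ hK_h^{-1/h}\ \ge\ hn^{-1/h}.$$
Equivalently,
$$h\ln(h/\rho)\le\ln n.\tag{3}$$
Since $\ln z\ge1-1/z$ for $z>0$, this gives $h-\rho\le\ln n$, that is, $g\le\rho+\ln n+1$.

Let $y=h/m_0$. As $m_0\ge\max(1,\rho)$, we have $y\le h$ and $y\le h/\rho$. If $y\ge1$, then (3) gives $y\ln y\le\ln n$. Hence in all cases
$$\frac g{m_\infty}\le\frac g{m_0}\le y+1\le(1+o(1))\frac{\ln n}{\ln\ln n}.$$

*Matching instances.* For $n\ge4$, let $u$ be the largest integer with $(4u)^u\le n$. Then $u=(1+o(1))\ln n/\ln\ln n$. Put $q=4u$. For $j=1,\dots,u$, take $q^{j-1}$ sensors with deadline $q^j$. These are fewer than $n$ sensors, and we give all the others deadline $4n$. Then $\rho\le u/q+1/4=1/2$, so $m_0=m_\infty=1$.

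The numbers $K_j=q^j$ for $j=1,\dots,u$ form a $(u-1)$-obstruction. By Lemmas 4 and 2, the deadlines are infeasible with $u-1$ channels. Theorem 1 gives $g\ge u$. ∎

### D. Proof of Theorem 4

Sufficiency is Lemma 1. For necessity, fix a sensor $v$. We claim that for every set $U$ of neighbors of $v$, the adversary, using $U\cup\{v\}$, forces the condition
$$x_v\ge|U|\quad\text{or}\quad x_u\ge k_u\text{ for some }u\in U.$$

We use induction on $|U|$. The claim is trivial for $U=\emptyset$. Otherwise pick $u\in U$. The adversary repeats the following two steps.

1. It plays the strategy for $U\setminus\{u\}$. This leaves $x_u$ unchanged. Either a deadline in $U\setminus\{u\}$ is violated and the adversary is done, or $x_v\ge|U|-1$.
2. It turns ON exactly $u$ and $v$. If $v$ is not scheduled, then $x_v\ge|U|$ and the adversary is done. Otherwise $u$ is not scheduled, and $x_u$ grows by one.

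After $k_u$ repetitions without an earlier success, $x_u\ge k_u$. This proves the claim.

If $k_v\le\deg(v)$, taking $U$ to be all neighbors of $v$ forces a violation, and Lemma 2 applies. ∎

### E. Proof of Theorem 5

Suppose the sensors cannot be partitioned into $k$ independent sets. The adversary turns all links ON for $k$ rounds. Some sensor is scheduled in none of them and reaches its deadline. By Lemma 2 the deadline is infeasible.

For sufficiency we use the following exchange property [15, Lemma 1]: *if $I$ and $J$ are independent in a matroid and $Z\subseteq I$, then there is $Y\subseteq J$ such that $(I\setminus Z)\cup Y$ and $(J\setminus Y)\cup Z$ are both independent.* We chain these exchanges as in [15, Lemma 2], but keep the served elements in the last class.

The policy maintains a partition of the sensors into independent sets $I_1,\dots,I_k$, possibly empty, such that
$$X_i\le k-j\quad\text{for all }i\in I_j.\tag{4}$$
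Initially all ages are zero, so any partition into independent sets satisfies (4).

Let $A$ be the set of ON sensors in the current slot, and put $D_1=I_1$. For $j=1,\dots,k-1$, apply the exchange property with $I=D_j$, $J=I_{j+1}$ and $Z=D_j\cap A$. This gives $Y_j\subseteq I_{j+1}$ such that
$$I'_j=(D_j\setminus A)\cup Y_j,\qquad D_{j+1}=(I_{j+1}\setminus Y_j)\cup(D_j\cap A)$$
are independent. Put $I'_k=D_k$, and schedule the independent set $D_k\cap A$.

Each step redistributes two disjoint sets, so $I'_1,\dots,I'_k$ is again a partition. Also $D_j\setminus A\subseteq I_j$ for every $j$. After the slot:

- the members of $D_j\setminus A$ were OFF, so their ages are still at most $k-j$;
- the members of $Y_j$ had ages at most $k-j-1$, so their ages are now at most $k-j$;
- the members of $D_k\cap A$ were served, so their ages are zero.

Thus (4) holds for the new partition, and no age ever reaches $k$. ∎
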